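\documentclass{amsart}
\usepackage{amsmath, amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\leA}{\le_A}
\newcommand{\BQP}{\textup{BQP}}
\newcommand{\CUT}{\textup{CUT}}
\newcommand{\SSP}{\textup{SSP}}
\newcommand{\PACK}{\textup{PACK}}
\newcommand{\PART}{\textup{PART}}
\newcommand{\DCP}{\textup{DCP}}
\newcommand{\DAP}{\textup{2AP}}
\newcommand{\TAP}{\textup{3AP}}
\newcommand{\PAP}{p\textup{-AP}}
\newcommand{\LOP}{\textup{LOP}}
\newcommand{\QLOP}{\textup{QLOP}}
\newcommand{\QAP}{\textup{QAP}}

\title[Maksimenko's hierarchy of combinatorial polytopes]
{A short proof of Maksimenko's hierarchy\\ of combinatorial polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

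\begin{document}

\begin{abstract}
Maksimenko compared families of 0/1-polytopes by asking whether the
members of one appear as faces of members of the other, with polynomial
growth of the ambient dimension. He proved that the Boolean quadratic,
cut, quadratic linear ordering and quadratic assignment polytopes are
equivalent in this sense, that the stable set, set packing, set partition
and 3-assignment polytopes lie together on a strictly higher level, and
that the double covering polytopes are strictly higher still.
We give a short self-contained proof. One construction with two
permutations realizes the Boolean quadratic polytope of any graph as a
face of a 3-assignment polytope, and replaces three separate reductions.
The separation of the top two levels comes down to the fact that $6$ is
not a power of two.
\end{abstract}

\maketitle

\section{Introduction}

In 1978, Papadimitriou~\cite{Papadimitriou} proved that recognizing
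nonadjacent vertices of the traveling salesman polytope is NP-complete.
For stable set polytopes the same task is easy~\cite{Chvatal}, and
Boolean quadratic polytopes have no nonadjacent vertices at
all~\cite{Padberg}. Thus the polytopes of NP-hard problems can look very
different.

Maksimenko~\cite{Mak16} organized these differences by means of
\emph{affine reducibility}. Write $P\propto_A Q$ if each polytope of the
family $P$ is, up to affine equivalence, a face of a polytope of the
family $Q$ with at most polynomially more coordinates. Write $P\sim Q$ if
there are reductions in both directions, and $P\prec Q$ if there is one
from $P$ to $Q$ only. His main result is the following; each family is
defined below in the section devoted to it.

\begin{theorem}[Maksimenko~\cite{Mak16}]
\label{th:main}
For every fixed $p\ge3$,
\begin{multline*}
\BQP\sim\CUT\sim\QLOP\sim\QAP\\
\prec\ \SSP\sim\PACK\sim\PART\sim\TAP\sim\PAP\ \prec\ \DCP.
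\end{multline*}
\end{theorem}

The proof in~\cite{Mak16} has separate constructions for
$\BQP\propto_A\SSP$, for $\SSP\propto_A\PART$ and for
$\SSP\propto_A\TAP$. The last one uses three types of elements, four
types of triples and four further triples for each isolated vertex, and it
is verified by eliminating variables. The other long step is
$\DCP\not\propto_A\SSP$. There, two new stable sets are built from the six
vertices of a hypothetical face and are checked case by case. The later
paper~\cite{Mak17} extends that case analysis to further polytopes, and
quotes the equivalences from~\cite{Mak16}.

In this paper we make two simplifications. First, Boolean quadratic
polytopes and stable set polytopes are treated at once, since both are
faces of the Boolean quadratic polytopes of graphs. We embed the latter in
3-assignment polytopes by the single formula $(s,\sigma^as,\tau^bs)$,
where $\sigma$ and $\tau$ rotate the arcs of a digraph around their tails
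and around their heads (Theorem~\ref{th:3AP}). The three reductions above
then follow from obvious inclusions. Second, the case analysis is replaced
by counting the $2$-colorings of a bipartite graph
(Theorem~\ref{th:count}). The remaining steps were already short, and we
reprove them with attribution. No outside result is used in the proof of
Theorem~\ref{th:main}.

Section~\ref{sec:BQP} fixes the terminology, and Section~\ref{sec:pack}
records the inclusions. Sections~\ref{sec:DCP} and~\ref{sec:3AP} contain
the count and the construction. Section~\ref{sec:quad} deals with the
bottom level, and Section~\ref{sec:resume} puts the pieces together.

\section{Affine reducibility, Boolean quadratic and stable set polytopes}
\label{sec:BQP}

We identify a 0/1-polytope with its vertex set $X\subseteq\{0,1\}^d$.
A \emph{face} of $X$ is the zero set in $X$ of an affine function that is
nonnegative on $X$. Intersections of faces, and faces of faces, are faces.
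In particular, fixing some coordinates to $0$ or $1$ gives a face.
Appending coordinates that are affine functions of the existing ones gives
an affinely equivalent polytope.

\begin{definition}
We write $X\leA Y$ if $X$ is affinely equivalent to a face of $Y$,
possibly to $Y$ itself. For families, $P\propto_A Q$ means that every
$X\in P$ satisfies $X\leA Y$ for some $Y\in Q$ whose number of coordinates
is bounded by a fixed polynomial in that of $X$.\footnote{This is the
meaning of ``dimension'' in the reductions of~\cite{Mak16};
see~\cite[Definition~2 and Remark~1]{Mak17}. The two nonreducibility
statements will be proved without any bound on the dimension.}
\end{definition}

Both relations are transitive. The \emph{Boolean quadratic polytope} of a
simple graph $G=(V,E)$, studied by Padberg~\cite{Padberg}, is
\[
\BQP(G)=\bigl\{\bigl((y_v)_{v\in V},\,(y_uy_v)_{uv\in E}\bigr)
        \bigm| y\in\{0,1\}^V\bigr\}.
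\]
The family $\BQP$ consists of the polytopes $\BQP_n=\BQP(K_n)$ of the
\emph{complete} graphs only. The affine functions on $\BQP_n$ are exactly
the polynomials of degree at most two in $y$.

The \emph{cut polytope} $\CUT_{n+1}$ consists of the incidence vectors
$\delta$ of the cuts of the complete graph on $\{0,\dots,n\}$. Let $y$
indicate the side not containing $0$. Then $\delta_{0i}=y_i$ and
$\delta_{ij}=y_i+y_j-2y_iy_j$. So $\CUT_{n+1}$ arises from $\BQP_n$ by an
invertible linear map~\cite{DeSimone}, and $\CUT\sim\BQP$.

The \emph{stable set polytope} $\SSP(G)$ consists of the
$y\in\{0,1\}^V$ with $y_uy_v=0$ for all $uv\in E$. Fixing the edge
coordinates of $\BQP(G)$ to zero gives the well-known relation
\begin{equation}
\label{eq:SSP}
\SSP(G)\leA\BQP(G).
\end{equation}

\begin{property}
\label{pr:square}
$\SSP\not\propto_A\BQP$.
\end{property}

\begin{proof}
For $a\in\{0,1\}^n$, the Hamming distance $\rho(y,a)$ is an affine function
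of $y\in\{0,1\}^n$. The nonnegative quadratic $\rho(y,a)\rho(y,b)$ vanishes
exactly at $a$ and $b$. So any two vertices of $\BQP_n$ form a face, as
Padberg~\cite{Padberg} showed. The faces of $\BQP_n$ inherit this property.
It fails for the square, which is the stable set polytope of two
nonadjacent vertices.
\end{proof}

\section{Packing and partition polytopes}
\label{sec:pack}

A 0/1-matrix $A$ with $d$ columns has a \emph{set packing polytope} and a
\emph{set partition polytope},
\[
\PACK(A)=\{x\in\{0,1\}^d\mid Ax\le\mathbf 1\},\quad
\PART(A)=\{x\in\{0,1\}^d\mid Ax=\mathbf 1\}.
\]
Let $G_A$ be the graph on the columns in which two columns are adjacent
if they have a $1$ in a common row. Directly from the definitions,
\begin{equation}
\label{eq:pack}
\PART(A)\leA\PACK(A)=\SSP(G_A).
\end{equation}

\section{Double covering polytopes}
\label{sec:DCP}

A \emph{double covering polytope} is the set of 0/1-solutions of a system
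of equations, each saying that four distinct variables sum to $2$.
These polytopes form the family $\DCP$.

Given a graph $G=(V,E)$, take, as in~\cite{Mak16}, the system
\[
y_u+y_v+z_{uv}+h=2\qquad(uv\in E)
\]
in $|V|+|E|+1$ variables. Its face $h=1$ is $\SSP(G)$ with the coordinates
$h=1$ and $z_{uv}=1-y_u-y_v$ appended. Hence
\begin{equation}
\label{eq:DCP}
\SSP\propto_A\DCP.
\end{equation}

To exclude the converse we use the same octahedron as~\cite{Mak16}, and we
also look at pairs of vertices with equal sums. But we only count them.
The device of switching two stable sets on components of their symmetric
difference goes back to Chv\'atal~\cite{Chvatal}; the resulting cubes were
used by Kaibel~\cite{Kaibel04} and Voigt~\cite{Voigt} to study edge
expansion.

\begin{theorem}
\label{th:count}
Let $X\leA\SSP(G)$ and $x,x'\in X$. Then the number of ordered pairs
$(z,z')\in X^2$ with $z+z'=x+x'$ is a power of two.
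\end{theorem}

\begin{proof}
If a nonnegative affine function vanishes at $x$ and $x'$, it vanishes at
every such $z$ and $z'$. So the count is the same in a face as in the whole
polytope. It is also preserved by affine equivalence, and we may assume
that $X=\SSP(G)$.

View $x$ and $x'$ as stable sets, with intersection $I$ and symmetric
difference $D$. The equation $z+z'=x+x'$ says that $z=I\cup D_1$ and
$z'=I\cup D_2$, where $D$ is the disjoint union of $D_1$ and $D_2$.
No vertex of $I$ has a neighbor in $I\cup D$. Therefore $z$ and $z'$ are
stable exactly when $(D_1,D_2)$ is a proper $2$-coloring of $G[D]$. This
graph is bipartite, as $x$ and $x'$ cover it. So it has $2^c$ proper
$2$-colorings, where $c$ is its number of components.
\end{proof}

\begin{corollary}
\label{cor:oct}
The octahedron $\{x\in\{0,1\}^4\mid x_1+x_2+x_3+x_4=2\}$ is not affinely
equivalent to a face of any stable set polytope. Hence
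$\DCP\not\propto_A\SSP$.
\end{corollary}

\begin{proof}
Exactly six ordered pairs of its vertices have sum $(1,1,1,1)$.
\end{proof}

\begin{remark}
Theorem~2 of~\cite{Mak17} follows in the same way. Each polytope excluded
there has $4k+2$ vertices for some $k\ge1$ and is invariant under
$x\mapsto\mathbf 1-x$.
\end{remark}

\section{Three index assignment polytopes}
\label{sec:3AP}

Let $S$ be a set of $m$ elements. The \emph{$p$ index assignment polytope}
$\PAP_m$ consists of the incidence vectors of those subsets of $S^p$ in
which every element of $S$ occurs exactly once in each of the $p$
positions. It is a set partition polytope with $m^p$ coordinates. For
$p\ge3$, allowing only the tuples with $s_3=\dots=s_p$ gives a face that is
a copy of $\TAP_m$. So for fixed $p\ge3$,
\begin{equation}
\label{eq:pAP}
\TAP\propto_A\PAP\propto_A\PART.
\end{equation}

We now come to the main construction. Storing a bit in a cycle is the idea
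behind the classical truth-setting component for 3-dimensional
matching~\cite{GJ}, which was carried over to polytopes
in~\cite{AT,Mak16}. We use two systems of cycles, one in the second
position of a triple and one in the third. A triple then reads two bits and
so records their product, and no other component is needed. The resulting
coordinates, two for a vertex and four for an edge, are those that Fiorini
et al.~\cite{FMPTW} used for stable set polytopes.

\begin{theorem}
\label{th:3AP}
If $G=(V,E)$ has $w$ isolated vertices, then $\BQP(G)\leA\TAP_m$ for
$m=|V|+|E|+w$.
\end{theorem}

\begin{proof}
Orient the edges arbitrarily. Attach a loop to every vertex, and a second
loop to every isolated vertex. Let $S$ be the resulting set of $m$ arcs.
Choose permutations $\sigma$ and $\tau$ of $S$ whose cycles are,
respectively, the classes of arcs with a common tail and the classes of
arcs with a common head. Let $F$ be the face of $\TAP_m$ on which all
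coordinates vanish except possibly those of the triples
\[
(s,\ \sigma^a s,\ \tau^b s),\qquad s\in S,\quad a,b\in\{0,1\},\quad
a=b\text{ if $s$ is a loop}.
\]
These triples are distinct. Indeed, a non-loop shares each of its ends with
a loop, so both $\sigma$ and $\tau$ move it. A loop is never the only arc
at its vertex, so at least one of $\sigma$, $\tau$ moves it.

A vertex of $F$ is thus a choice of bits $a(s),b(s)$ for all $s\in S$,
equal on loops, such that $s\mapsto\sigma^{a(s)}s$ and
$s\mapsto\tau^{b(s)}s$ are bijections. If $a$ is constant on each cycle of
$\sigma$, the first map fixes or rotates each cycle and is a bijection.
Otherwise $a(s)=1$ and $a(\sigma s)=0$ for some $s$, and the map sends both
$s$ and $\sigma s$ to $\sigma s$. So the first map is a bijection exactly
when $a(s)$ depends only on the tail of $s$. Likewise, the second is a
bijection exactly when $b(s)$ depends only on the head of $s$. The
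condition on loops says that these two functions on $V$ are the same.

Hence the vertices of $F$ correspond bijectively to the vectors
$y\in\{0,1\}^V$. The two triples of a loop at $v$ have the coordinates
$y_v$ and $1-y_v$. The four triples of an arc from $u$ to $v\ne u$ have the
coordinates
\[
y_uy_v,\qquad y_u(1-y_v),\qquad(1-y_u)y_v,\qquad(1-y_u)(1-y_v).
\]
So $F$ is $\BQP(G)$ with affine functions of its coordinates appended.
\end{proof}

Taking $G=K_n$ gives the first of the following reductions, and
\eqref{eq:SSP} gives the second.

\begin{corollary}
\label{cor:3AP}
$\BQP\propto_A\TAP$ and $\SSP\propto_A\TAP$.
\end{corollary}

\section{Quadratic linear ordering and quadratic assignment polytopes}
\label{sec:quad}

Encode a linear order on $\{1,\dots,m\}$ by the bits $y_{ij}$, $i<j$, where
$y_{ij}=1$ if $i$ precedes $j$. These vectors form $\LOP_m$. A tournament
is transitive exactly when it has no directed triangle, so $\LOP_m$ is the
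set of 0/1-vectors with
\[
\ell_{ijk}:=y_{ij}+y_{jk}-y_{ik}\in\{0,1\}\qquad(i<j<k).
\]
The polytope $\DAP_m$ is the set of $m\times m$ permutation matrices
$(y_{ij})$. Appending the products of all pairs of distinct coordinates
turns $\LOP_m$ into the \emph{quadratic linear ordering polytope}
$\QLOP_m$, and $\DAP_m$ into the \emph{quadratic assignment polytope}
$\QAP_m$.

Part (a) below is known from~\cite{BWZ} and~\cite{Rijal,Kaibel97}. The
cubes in the proof of (b) are taken from~\cite{Mak16}.

\begin{theorem}
\label{th:quad}
\textup{(a)} $\QLOP_m\leA\BQP_{m(m-1)/2}$ and $\QAP_m\leA\BQP_{m^2}$.

\textup{(b)} $\BQP_n\leA\QLOP_{2n}$ and $\BQP_n\leA\QAP_{2n}$.
\end{theorem}

\begin{proof}
(a) The quadratic polynomials
\[
\sum_{i<j<k}\ell_{ijk}(\ell_{ijk}-1)
\quad\text{and}\quad
\sum_i\Bigl(1-\sum_jy_{ij}\Bigr)^2+\sum_j\Bigl(1-\sum_iy_{ij}\Bigr)^2
\]
are termwise nonnegative at integer points. Their 0/1-zeros are $\LOP_m$
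and $\DAP_m$, so they define the required faces.

(b) Split $\{1,\dots,2n\}$ into the pairs $\{2i-1,2i\}$. For $j<k$ in
different pairs, fix $y_{jk}=1$ in $\QLOP_{2n}$, and fix $y_{jk}=y_{kj}=0$
in $\QAP_{2n}$. In both cases there remains one free binary choice
$t_i=y_{2i-1,2i}$ in each pair, and every $y_{jk}$ is one of $0$, $1$,
$t_i$, $1-t_i$. The coordinates of the face are therefore polynomials of
degree at most two in $t$, and they include all $t_i$ and $t_it_j$. So the
face is affinely equivalent to $\BQP_n$.
\end{proof}

\section{Resume}
\label{sec:resume}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Section~\ref{sec:BQP} and Theorem~\ref{th:quad} give the equivalences of
the bottom level. Corollary~\ref{cor:3AP}, \eqref{eq:pAP}
and~\eqref{eq:pack} give the cycle
\[
\SSP\propto_A\TAP\propto_A\PAP\propto_A\PART\propto_A\PACK\propto_A\SSP,
\]
and hence the equivalences of the middle level. The levels are linked by
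$\BQP\propto_A\TAP$ (Corollary~\ref{cor:3AP}) and by~\eqref{eq:DCP}.
By Property~\ref{pr:square} and Corollary~\ref{cor:oct}, neither link can
be reversed.
\end{proof}

An earlier theorem of Maksimenko~\cite{Mak12,Mak14} states that
$\DCP\propto_A Q$ when $Q$ is the family of traveling salesman, knapsack,
set covering, 3-satisfiability, cubic subgraph or partial ordering
polytopes. Quoting it, exactly as is done in~\cite{Mak16}, we get
$\BQP\prec\SSP\prec Q$ for each of these six families, because
$Q\propto_A\SSP$ would imply $\DCP\propto_A\SSP$.

We end with explicit sizes, which Theorem~\ref{th:main} does not need.
Let $n\ge2$.
\begin{enumerate}
\item Theorem~\ref{th:3AP} gives $\BQP_n\leA\TAP_m$ for $m=n(n+1)/2$.
The value in~\cite{Mak16} is $6n^2+3n$.

\item It gives $\SSP(G)\leA\TAP_m$ for every $m\ge|V|+|E|+w$, since fixing
the coordinate of a triple $(s,s,s)$ to $1$ shows that
$\TAP_m\leA\TAP_{m+1}$. As $|V|\le2|E|+w$, this includes the value
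$3|E|+2w$ of~\cite{Mak16}.

\item For $G=K_n$ the face $F$ uses $2n^2$ triples. So $\BQP_n$ is affinely
equivalent to a set partition polytope with $2n^2$ coordinates, and hence
to a face of $\SSP(H)$ for a graph $H$ with $2n^2$ vertices.

\item To recover the face of~\cite{Mak16} with only $n(n+1)$ coordinates,
keep the functions $y_i$, $1-y_i$ and, for $i<j$, $y_iy_j$, $y_i(1-y_j)$.
Join two of them if their product is zero on $\{0,1\}^n$. The stable sets
meeting all the cliques $\{y_i,1-y_i\}$ and
$\{1-y_i,\,y_iy_j,\,y_i(1-y_j)\}$ form a face. Such a set selects a point
$y$ through the cliques of the first kind, and it cannot contain a function
vanishing at $y$. Each of these cliques has just one function equal to $1$
at $y$, so the set consists of exactly those functions. Every $y$ occurs,
and so the face is affinely equivalent to $\BQP_n$.
\end{enumerate}

\end{document}
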